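# Mining Deterministic Free-Choice Workflows with Duplicate Actions and Generic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for mining workflows from plain traces usually exclude either parallel branches or duplicate actions. We present LIFT (Linear Inference From Traces), a polynomial-time algorithm that handles both. The target is a well-behaved free-choice net without silent steps, in which two copies of an action are never enabled together. Its steps are chosen at random according to weights that satisfy a separation condition, which randomly perturbed weights satisfy with high probability. From interleaved traces alone, LIFT builds a general Petri net that, with high probability, produces no illegal trace and approximates the target distribution. A variant uses statistical dataflow contexts in place of the weights. If either free choice or separation is dropped, exponentially many traces can be necessary.

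## 1 Introduction

A log of past cases is often the only accurate description of how an organization works. Workflow mining tries to turn that log into an executable model. Two common features make this hard. Several branches may run at once, so that their steps are interleaved in the log. The same action may also appear at several nodes, so that the log does not say which node was executed.

Yaman, Oates and Burstein [2009] addressed the second difficulty. Their algorithm WIT compares the dataflow contexts of two steps to decide whether they come from the same node. Their guarantee concerns sequential workflows with reversible control flow, and they left parallel workflows open. The classical guarantees for parallel workflows assume that each action has only one node [van der Aalst *et al.*, 2004; Leemans *et al.*, 2013].

Each difficulty makes the other worse. To recognize a copy of an action we need the current state, and to follow the state we must have recognized the earlier copies. With $k$ parallel branches there can be $2^k$ states, so we cannot afford to learn them one at a time.

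In this paper we solve the combined problem for well-behaved free-choice nets without silent steps, provided that two copies of an action are never enabled together. We assume that competing steps are selected by weights, and that different copies of an action have measurably different odds against their competitors. LIFT then takes time polynomial in the number of transitions, the expected trace length, and the inverses of the separation and error parameters. With high probability, its output produces only legal executions, and its trace distribution is close to that of the target.

There is no bound on the number of copies, the number of branches or the nesting of loops. Neither reversibility nor block structure is required. The separation condition holds with high probability for *every* net in the class once its weights are randomly perturbed. The output is a Petri net with arc multiplicities, and it need not be free-choice.

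The approach rests on a structural fact. In these nets, **whenever an action is enabled, the identity of the enabled copy is an affine function of the marking**. The marking is in turn an affine function of the numbers of earlier firings. Once the earlier steps have been recognized, recognizing the next one therefore reduces to linear regression.

## 2 Definitions

A *control flow* is a finite Petri net. Each transition $t$ has a nonempty set ${}^\bullet t$ of input places, a nonempty set $t^\bullet$ of output places, and a visible action $Action(t)$. A marking $M$ assigns tokens to places. It enables $t$ if every input place of $t$ has a token, and firing $t$ then gives the marking $Mt=M-{}^\bullet t+t^\bullet$.

The initial marking $M_{in}$ is one token on a place $in$. The final marking $M_{out}$ is one token on a place $out$, from which no transition consumes. Exactly one transition produces into $out$, and it alone has the action *end*. A *trace* is the action sequence of a firing sequence that starts at $M_{in}$ and finishes with *end*.

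**Definition 1 (Admissible control flow)** *A control flow is admissible if it has the following properties.*

- *Well behaved: every reachable marking has at most one token per place and can reach $M_{out}$, and every transition is enabled at some reachable marking.*
- *Free choice: the input sets of any two transitions are equal or disjoint.*
- *Deterministic: no reachable marking enables two transitions with the same action.*

The first property is usually called safeness and soundness, but we reserve the word *sound* for learners. Firing *end* in such a net leads to $M_{out}$, since otherwise reaching $M_{out}$ would require a second token on $out$. By *prefix* we mean a proper prefix of a trace. Determinism gives each prefix $u$ a unique marking $M(u)$.

Following Yaman *et al.*, a *workflow* consists of a control flow and a *dataflow*, which is a set of arcs between transitions labeled by an output and an input parameter. An *execution* is a trace with a set of data dependencies between its steps. A workflow *produces* the execution if some firing sequence has that trace and matches each dependency with a dataflow arc. Both the dataflow and the dependencies may be empty.

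Each transition has an unknown weight $w(t)>0$. A random run repeatedly fires an enabled transition, chosen with probability proportional to its weight. Dependencies are attached by any random rule consistent with the dataflow. The learner receives independent executions.

Distinct transitions $t,t'$ *compete* if some reachable marking enables both. They may be alternatives or lie on parallel branches. The *odds* of $t$ against $t'$ are
$$q(t,t')=\frac{w(t)}{w(t)+w(t')}.$$

**Definition 2 (Separation)** *The weights are $\mu$-separated if they lie in $[\mu,1]$ and $|q(t,t')-q(r,r')|\ge\mu$ for all competing pairs $(t,t')$ and $(r,r')$ with $t\ne r$, $Action(t)=Action(r)$ and $Action(t')=Action(r')$.*

**Example 1** *After getNextPassenger, two branches run in parallel. One performs checkPatient, with weight $1/2$. The other performs lookUpAirport twice, with weights $1$ and $1/4$, and then findFlight. It then either books the flight or retries from the second lookup. The two lookups have odds $2/3$ and $1/3$ against checkPatient.*

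Throughout, $n$ bounds the numbers of transitions and dataflow arcs, and $L$ bounds the expected trace length.

## 3 LIFT Algorithm

LIFT has two stages. *Name inference* learns to give each step a name that determines its transition. *Step generalization* turns a named log into a net. Both work with the first $H$ steps of a trace. We fix $H$ and the other parameters $\gamma,m,m',m_0,\nu_0$ in Section 5.

### 3.1 Name Inference

A wrong name would corrupt all later inference. LIFT therefore *drops* a prefix when the evidence about it is insufficient.

A list of vectors $\psi_1,\dots,\psi_m$ *covers* a vector $\psi$ if
$$\psi=\sum_j\lambda_j\psi_j\quad\text{for some }\lambda\text{ with }\sum_j\lambda_j^2\le\gamma .$$
If each $\psi_j$ comes with a response $Y_j$, the *estimate* at a covered $\psi$ is $\sum_j\lambda_jY_j$, where $\lambda$ is the representation of least norm. Estimates are turned into names with a fixed grid of half-open cells of width $\mu$, shifted uniformly at random.

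Name inference runs in rounds $s=0,\dots,H-1$. The empty prefix is *tracked*. For a tracked prefix $u$, the vector $x(u)$ consists of a constant coordinate $1$ and the number of times each name occurs among the steps of $u$. Put $\psi(u)=x(u)\otimes x(u)$.

**Algorithm 1** $Round(s)$

Inputs: the rules learned in earlier rounds. Here $u$ ranges over tracked prefixes of length $s$.

1. Draw $m$ traces. For each action $a$, list the vectors $\psi(u)$ of the drawn prefixes that are followed by $a$. For any $u$, let $En(u)$ be the set of actions whose list covers $\psi(u)$. Drop $u$ if this set is empty.
2. Draw $m$ new traces. For each $a\ne b$, list the vectors of the drawn prefixes that have $a,b\in En(u)$ and are followed by $a$ or $b$. The response is $1$ for $a$ and $0$ for $b$. If $|En(u)|\ge2$:
   - Drop $u$ unless $\psi(u)$ is covered for all distinct $a,b\in En(u)$.
   - Denote the estimates by $\hat q(u,a,b)$.
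   - For $a\in En(u)$, let $b$ be the alphabetically first other member of $En(u)$. Set $name(u,a)=(a,b,\text{cell of }\hat q(u,a,b))$.
3. Draw $m'$ new traces. If $En(u)=\{a\}$:
   - Propose a name. For the empty prefix it is $(a,start)$. For $u=u'b$ it is $(a,name(u',b),name(u',a))$, with the last entry blank unless $a\in En(u')\setminus\{b\}$.
   - Drop $u$ unless $\psi(u)$ is covered by the drawn prefixes with the same proposal. Otherwise adopt the proposal as $name(u,a)$.
4. If $u$ was not dropped, track $ua$ for each $a\in En(u)$ other than *end*. Its last step has the name $name(u,a)$.

The algorithm stores only the lists. The rules can then be applied to any given prefix by linear algebra in polynomial time.

In Example 1, step 2 distinguishes the two lookups while checkPatient is pending. Once checkPatient has been performed, a lookup has no competitor, and its weight has no visible effect. Step 3 handles this case.

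### 3.2 Step Generalization

We call the transitions of the output net *nodes*. Initially there is one node for each name, carrying the action of that name. Let $y(u)$ count how often each node occurs among the steps of $u$.

**Algorithm 2** $Generalize$

Inputs: the naming rules and $m_0$ new executions.

1. Keep the executions of length at most $H$ in which every step receives a name. Record all pairs $(u,a)$ where $u$ is a prefix of a kept trace and $a\in En(u)$.
2. Define the *guard* of a node as the affine hull of the vectors $y(u)$, over the recorded pairs $(u,a)$ belonging to that node.
3. While some recorded pair $(u,a)$ belongs to one node and $y(u)$ lies in the guard of another node with action $a$, merge the two nodes. Recompute the vectors and guards after each merge.
4. For each observed data dependency, add a dataflow arc between the nodes of its two steps.
5. Find node weights in $[\mu,1]$ such that, for any two recorded pairs $(u,a),(u,b)$ with $a\ne b$, the odds of their nodes are within $\nu_0$ of $\hat q(u,a,b)$. This is a linear program. Round the weights up to multiples of $\mu\nu_0$.

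Guards are implemented by places. Write the guard of a node $\alpha$ as a system of integer affine equations. For each equation $h(y)=0$, create two places that hold $C+h(y)$ and $C-h(y)$ tokens when the firing counts are $y$. Choose $C$ so that both quantities are nonnegative during the first $H$ firings.

Every node changes these places by a constant. The node $\alpha$ takes $C$ tokens from each and returns $C$ plus its change. Thus $\alpha$ can fire only when its guard holds, and before the $H$th firing the guard also suffices. All multiplicities have polynomially many bits.

## 4 Dataflow Contexts

LIFT needs no data dependencies to learn the control flow. When they are available, they can be used in two ways.

First, they can restore determinism. If two lookups run in parallel, one always supplied by getOrigin and the other by getDestination, we may regard the supplier as part of the action.

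Second, they can replace the assumptions on the weights. Suppose each step carries a *context* of at most $n$ numbers in $[0,1]$. These might record which action consumes its output.

**Definition 3 (Separated contexts)** *Contexts are $\mu$-separated if there are vectors $\kappa(t)$ with the following properties. Given the first $s$ actions, the mean context of step $s$ is $\kappa(t)$, where $t$ is the transition of that step. Distinct transitions with the same action have vectors that differ by at least $\mu$ in some coordinate.*

A single context may reveal very little about its transition, since only the means are required to differ.

The *context variant* of LIFT uses simpler rounds. It draws $m'$ executions. For each action $a$, it lists $\psi(u)$ for the tracked prefixes followed by $a$, using each context coordinate of that step as a response. A step $a$ after $u$ is named by $a$ and the cells of the estimates. If $\psi(u)$ is not covered, the step is left unnamed and tracking stops. Algorithm 2 then records only the steps actually performed and omits the weights.

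## 5 Theoretical Results

A learned workflow is *sound* if every execution it produces is produced by the target. It is *$\varepsilon$-complete* if it produces a random target execution with probability at least $1-\varepsilon$. The learner is given $n$, $L$, $\mu\le1$ and $\varepsilon,\delta\in(0,1)$.

**Theorem 1** *Suppose the target has an admissible control flow and $\mu$-separated weights. LIFT runs in time polynomial in $n,L,1/\mu,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, its output is sound and $\varepsilon$-complete, and its trace distribution is within total variation distance $\varepsilon$ of the target's. Runs of the output that deadlock or never finish count toward this distance.*

**Corollary 1** *Fix any admissible control flow. Draw its weights independently from $[\sigma,1]$, with densities at most $1/\sigma$. With probability at least $1-\delta$ they are $\mu$-separated for $\mu=\delta\sigma^2/(8n^4)$. Theorem 1 then applies, with $L$ a bound on the expected length under the drawn weights.*

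**Theorem 2** *Suppose the target has an admissible control flow, and its executions follow any distribution with expected length at most $L$ and $\mu$-separated contexts. The context variant runs in time polynomial in the same parameters. With probability at least $1-\delta$, its output is sound and $\varepsilon$-complete and has at most $n$ nodes.*

**Theorem 3** *For each $k\ge2$ there are two families of targets with $n,L=O(k)$. The first satisfies all hypotheses of Theorem 1, with $\mu=1$, except free choice. The second is admissible and has all weights equal to $1$. On either family, a learner that is sound and $1/4$-complete with probability at least $3/4$ needs $2^{k-2}$ executions.*

### 5.1 The Linear Structure of Admissible Nets

Fix an admissible control flow with any positive weights. A *cluster* $c$ is a maximal set of transitions with the same input set ${}^\bullet c$. Its members are enabled together, and each place is an input of at most one cluster. For $t\in c$, put $\pi(t)=w(t)/\sum_{r\in c}w(r)$.

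Let $e_c$ be the unit vector of cluster $c$, and define a linear map $B$ by
$$Be_c={}^\bullet c-\sum_{t\in c}\pi(t)\,t^\bullet .$$
For reachable $M$, let $f_c(M)$ be the expected number of firings of cluster $c$ in a random run from $M$. This is finite, because there are finitely many reachable markings and each can reach $M_{out}$. Whenever $c$ fires, the member $t$ is chosen with probability $\pi(t)$. Counting tokens therefore gives
$$Bf(M)=M-M_{out}.\tag{1}$$

**Lemma 1** *If every cluster $c$ has an input place $p_c$ with $(Bz)(p_c)\le0$, then $z\le0$. In particular, $B$ is injective.*

*Proof.* All coordinates of $g=f(M_{in})$ are positive. Suppose that $\rho=\max_c z_c/g_c>0$, and let $S$ be the set of clusters attaining the maximum. The vector $v=\rho g-z$ is nonnegative and vanishes exactly on $S$.

Let $c\in S$. By (1) and the hypothesis, $(Bv)(p_c)\ge\rho M_{in}(p_c)\ge0$. Since $v_c=0$, we also have
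$$(Bv)(p_c)=-\sum_{c'}v_{c'}\sum_{t\in c':\,p_c\in t^\bullet}\pi(t)\le0 .$$
Hence $p_c$ is initially empty, and every cluster that produces into it belongs to $S$. No cluster of $S$ can then be the first of $S$ to fire. This contradicts well-behavedness.

For injectivity, apply the result to $z$ and $-z$ when $Bz=0$. ∎

By (1) and injectivity, $f(M)$ is an affine function of $M$. Moreover, for every cluster $c$ enabled at $M$,
$$f(M)=e_c+\sum_{t\in c}\pi(t)f(Mt),\tag{2}$$
because both sides have the same image under $B$.

The next property is known as lucency [van der Aalst, 2021]. It has a short proof from Lemma 1.

**Lemma 2** *Reachable markings that enable the same transitions are equal.*

*Proof.* Let $M,M'$ be such markings and put $z=f(M)-f(M')$, so that $Bz=M-M'$. For an enabled cluster choose any input place, where both markings have one token. For a disabled cluster choose an input place that is empty in $M$. Lemma 1 gives $z\le0$. By symmetry $z=0$, and so $M=M'$. ∎

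**Lemma 3 (Linear identification)** *For each transition $t$ there is an affine function $\ell_t$ with the following property. If a reachable marking $M$ enables a transition $r$ with $Action(r)=Action(t)$, then $\ell_t(M)$ is $1$ when $r=t$ and $0$ otherwise.*

*Proof.* Let $A$ be the set of clusters that contain a transition with action $Action(t)$. By determinism, each contains exactly one, and no two of them are enabled together. Write $f_A$ for the restriction of $f$ to $A$, and $|f|$ for the sum of all coordinates of $f$.

Fix $c\in A$, and let $R$ be the set of reachable markings enabling $c$. We first show that $f_A$ is constant on $R$. Suppose $M\in R$ also enables a cluster $c'\ne c$. Then $c'\notin A$, and $Mr\in R$ for all $r\in c'$. By (2), $f_A(M)$ is a weighted average of the vectors $f_A(Mr)$. The number $|f(M)|$ exceeds the same average of the $|f(Mr)|$ by one.

Now fix a coordinate of $f_A$. Among its maximizers in $R$, take $M$ with least $|f(M)|$. If $M$ enabled some $c'\ne c$, all the markings $Mr$ with $r\in c'$ would be maximizers, and one would have smaller $|f|$. So $M$ enables only $c$. The same argument gives a minimizer that enables only $c$. By Lemma 2 the two markings coincide. Thus $f_A$ has a constant value $G_c$ on $R$.

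Next we show that the vectors $G_c$ form a basis of $\mathbb R^A$. Let $V$ be their span. From any reachable $M$, run until a cluster of $A$ is enabled or the run ends. No cluster of $A$ fires before then, so $f_A(M)$ is an average of the vectors $G_c$ and $0$. Hence $f_A(M)\in V$ for every reachable $M$. Restricting (2) to $A$ now gives $e_c\in V$ for every $c\in A$. So the $|A|$ vectors $G_c$ span $\mathbb R^A$.

Let $c$ be the cluster of $t$. Define $\ell_t(M)$ to be the coefficient of $G_c$ when $f_A(M)$ is expanded in this basis. ∎

Call a reachable marking *forced* if it enables exactly one transition. By Lemma 2 there are at most $n$ forced markings.

**Lemma 4** *Suppose $M'$ is reachable and $M=M't'$ is forced, with enabled action $a$. Let $r\ne t'$ be the transition with action $a$ enabled at $M'$, if there is one. Then $M$ is determined by $t'$ together with $r$ or its absence.*

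*Proof.* Every cluster enabled at $M'$, other than that of $t'$, is still enabled at $M$. Such a cluster must consist of the one transition enabled at $M$, which is then $r$.

If $r$ exists and lies outside the cluster of $t'$, then $M$ enables only $r$, and Lemma 2 determines $M$. Otherwise $M'$ enables only the cluster of $t'$. Lemma 2 then determines $M'$, and hence $M$. ∎

### 5.2 Correctness of Name Inference

We use a standard fact about least squares.

**Lemma 5** *Let $(\psi_j,Y_j)$, $1\le j\le m$, be independent copies of a random pair $(\psi,Y)\in\mathbb R^d\times[0,1]$, and let $\gamma\le1$.*

*(a) An independent copy of $\psi$ is uncovered with probability at most $2d/(\gamma m)$. The probability is over the list and the copy.*

*(b) Suppose $E[Y\mid\psi]=\theta\cdot\psi$. With probability at least $1-\gamma d/\nu^2$, the estimate at every covered vector $\psi$ is within $\nu$ of $\theta\cdot\psi$.*

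*Proof.* (a) Let $\Psi$ have the $m+1$ vectors as rows, and let $\Pi$ be the orthogonal projection onto its column space. Put $h=\Pi_{m+1,m+1}$. The trace of $\Pi$ is at most $d$, so $E[h]\le d/(m+1)$ by symmetry.

From $\Pi\Psi=\Psi$ and $\Pi^2=\Pi$ we obtain
$$(1-h)\psi_{m+1}=\sum_{j\le m}\Pi_{m+1,j}\psi_j,\qquad \sum_{j\le m}\Pi_{m+1,j}^2=h-h^2 .$$
If $h\le\gamma/2$, this represents $\psi_{m+1}$ with coefficients of squared norm $h/(1-h)\le\gamma$. Markov's inequality finishes the proof.

(b) Now let $\Pi$ project onto the column space of the matrix with rows $\psi_1,\dots,\psi_m$. Given the vectors, the errors $\xi_j=Y_j-\theta\cdot\psi_j$ are independent, with mean zero and variance at most one. Hence $E\|\Pi\xi\|^2\le d$.

A least-norm representation $\lambda$ lies in the column space. The error of its estimate is therefore $|\lambda\cdot\xi|\le\sqrt\gamma\,\|\Pi\xi\|$. Apply Markov's inequality again. ∎

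Given $H$ and $\eta,\nu_0\in(0,1)$, set
$$K=4n^5,\qquad d=(K+1)^2,\qquad \nu=\min\Big(\nu_0,\frac{\eta\mu}{6n^2}\Big),\qquad \gamma=\frac{\eta\nu^2}{3Hn^2d},$$
$$m'=\Big\lceil\frac{6HKd}{\gamma\eta}\Big\rceil,\qquad m=\Big\lceil\frac{12Hn^3d\,m'}{\mu\gamma\eta}\Big\rceil .$$

**Lemma 6** *Under the hypotheses of Theorem 1, there is an event of probability at least $1-\eta$ on which the following hold.*

1. *At most $K$ names are ever given.*
2. *Each name denotes one transition. Whenever $name(u,a)$ is given, it denotes the transition with action $a$ enabled at $M(u)$.*
3. *Every $\hat q(u,a,b)$ is within $\nu$ of the true odds.*

*The probability that this event occurs and an independent trace has a prefix of length below $H$ that is dropped, or whose set $En$ omits an enabled action, is at most $\eta$.*

*Proof.* There are at most $n^2$ true odds. Except with probability $2n^2\nu/\mu\le\eta/3$, none is within $\nu$ of a cell boundary. Assume this.

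Call a tracked prefix *exact* if $En$ contains all enabled actions, both at that prefix and at its immediate predecessor, if any. Say that a round *succeeds* if all its estimates have error at most $\nu$ and all tracked prefixes drawn in step 3 are exact.

We prove claims 1–3 by induction over successful rounds and bound the probability of a first failure. When applying Lemma 5, a drawn trace that does not qualify for a list contributes the zero vector with response zero.

Consider round $s$, after the earlier rounds have succeeded. By claim 2, $M(u)$ is a linear function of $x(u)$: add to $M_{in}$ the effect of each named transition. Every polynomial of degree at most two in $M(u)$ is therefore linear in $\psi(u)$. By claim 1, the vectors $\psi(u)$ lie in a space of dimension at most $d$.

*Step 1.* By Lemma 3, a reachable marking $M$ that enables action $a$ satisfies
$$\sum_t\ell_t(M)-1=0,\qquad \ell_t(M)\,(M(p)-1)=0\quad(p\in{}^\bullet t),$$
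where $t$ ranges over the transitions with action $a$. Conversely, these equations force some $\ell_t(M)$ to be nonzero, and that $t$ is then enabled. Their left sides are linear in $\psi$ and vanish on the list for $a$. So $En(u)$ contains only enabled actions.

An enabled action is taken with probability at least $\mu/n$. Summing Lemma 5(a) over the actions, an independent trace has a tracked prefix of length $s$ with incomplete $En$ with probability at most
$$\beta=\frac{2n^2d}{\mu\gamma m}\le\frac{\eta}{6Hn\,m'} .$$
This probability includes the randomness of the lists.

*Step 2.* When $a$ and $b$ are both enabled, the mean response is
$$\sum_{t,t'}\ell_t(M(u))\,\ell_{t'}(M(u))\,q(t,t'),$$
where $t$ has action $a$ and $t'$ has action $b$. This is linear in $\psi(u)$. By Lemma 5(b), some estimate in this round has error above $\nu$ with probability at most $n^2\gamma d/\nu^2=\eta/(3H)$.

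Otherwise every estimate lies in the same cell as the true odds. By separation, the name then determines the transition. Each such name is determined by a competing pair, so there are at most $n^2$ of them over all rounds. Lemma 5(a), applied as in step 1, bounds the probability of a drop in this step by $n\beta$.

*Step 3.* An exact prefix with $|En(u)|=1$ has a forced marking. By the induction hypothesis and Lemma 4, all exact prefixes with the same proposal have the same marking, even across rounds.

If the round succeeds and $u$ adopts a proposal, then $x(u)$ is a linear combination of the vectors of exact prefixes with that proposal. The constant coordinate shows that the coefficients sum to one. Hence $M(u)$ equals their common marking. In particular, $M(u)$ is forced and the name determines its transition.

It remains to count the proposals of exact prefixes. At the beginning of a run of forced markings, the proposal is determined by the start symbol or by one or two names from step 2. This gives at most $n^2(n^2+1)+1$ possibilities. Each later proposal in the run is determined by the preceding one. A forced marking cannot repeat within the run, because $M_{out}$ would then be unreachable. So the run has length at most $n$, and the total number of names is at most
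$$n^2+n(n^4+n^2+1)\le K .$$

By Lemma 5(a), an independent trace has an exact prefix dropped in this step with probability at most $2Kd/(\gamma m')\le\eta/(3H)$. The probability that the earlier rounds succeed and step 3 draws an inexact prefix is at most $2m'\beta\le\eta/(3H)$.

Adding the grid failure and the two kinds of failure in each round gives at most $\eta$. The probability in the last assertion is at most $H(\beta+n\beta+\eta/(3H))\le\eta$. ∎

### 5.3 Proofs of the Theorems

*Proof of Theorem 1.* Set $H=\lceil8L/\varepsilon\rceil$ and $\nu_0=\varepsilon\mu^2/(18n^2H)$.

An output with at most $K$ nodes is described by its actions, its rounded weights, its dataflow arcs, and at most $K+1$ vectors in $\{0,\dots,H\}^K$ for each guard. The logarithm of the number of such descriptions is polynomially bounded. Let $F$ be such a bound on their number, and put
$$m_0=\Big\lceil\frac{32}{\varepsilon^2}\ln\frac{4(F+1)}{\delta}\Big\rceil,\qquad \eta=\frac{\delta}{2(m_0+1)} .$$
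All sample sizes and computations are then polynomial.

With probability at least $1-\delta/2$, the event of Lemma 6 occurs, and every prefix of length below $H$ in the $m_0$ executions is named with a complete set $En$. Assume this.

*Soundness.* Suppose each node $\alpha$ denotes one transition $\tau(\alpha)$, as it does initially. For a count vector $y$, define
$$M[y]=M_{in}+\sum_\alpha y_\alpha\big(\tau(\alpha)^\bullet-{}^\bullet\tau(\alpha)\big).$$
The affine equations $M[y](p)=1$, for $p\in{}^\bullet\tau(\alpha)$, hold at all vectors that define the guard of $\alpha$. They therefore hold throughout the guard.

When Algorithm 2 merges two nodes, their transitions are thus both enabled at $M(u)$ and have the same action. By determinism they are the same transition. So merging preserves the supposition.

By induction on length, $\tau$ maps every firing sequence of the output to a firing sequence of the target. It also maps every learned dataflow arc to a target arc. This proves soundness.

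*The kept executions.* At a prefix of a kept trace, the output enables exactly one node for each action enabled in the target. The recorded node is enabled by construction, and any second node would have been merged with it. Soundness excludes all other actions.

The linear program is feasible, since $w(\tau(\alpha))$ is a solution. Rounding changes odds by at most $\nu_0$. At these prefixes the learned odds are therefore within $3\nu_0$ of the true odds.

Both kinds of odds are at least $\mu/3$, and the true ones are at least $\mu/2$. Hence the weight ratios $1/q-1$ agree to within $18\nu_0/\mu^2$. The probability of an action is $1/(1+r)$, where $r$ is a sum of at most $n$ such ratios. The two next-action distributions are thus within total variation distance
$$9n^2\nu_0/\mu^2=\varepsilon/(2H).$$

*Unseen executions.* Say that a net *fits* an execution if the following hold:

- The execution has length at most $H$ and is produced by the net.
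- At each of its prefixes, the enabled nodes have distinct actions.
- At each of its prefixes, the next-action distribution is within $\varepsilon/(2H)$ of the target's.

The output fits every kept execution. A random execution is longer than $H$ with probability at most $\varepsilon/8$.

Apply Hoeffding's inequality, with deviation $\varepsilon/8$, to this event and to the event of misfit for each possible description. Except with probability $\delta/4$, at most an $\varepsilon/4$ fraction of the sample is too long, and the output fails to fit a new execution with probability at most $3\varepsilon/8$. This gives $\varepsilon$-completeness.

Finally, couple the two runs optimally at each step until they first disagree. Disagreement has probability at most $3\varepsilon/8+H\cdot\varepsilon/(2H)<\varepsilon$. ∎

*Proof of Corollary 1.* Consider $t,t',r,r'$ as in Definition 2. Determinism gives $t\notin\{t',r,r'\}$. Fix all weights except $w(t)$. The derivative of $q(t,t')$ with respect to $w(t)$ is at least $\sigma/4$, while $q(r,r')$ is constant.

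The values of $w(t)$ that violate separation therefore form an interval of length at most $8\mu/\sigma$. It has probability at most $8\mu/\sigma^2$. Sum over at most $n^4$ quadruples, and note that $\mu\le\sigma$. ∎

*Proof of Theorem 2.* Use the same parameters. Suppose earlier steps have been named correctly. By Lemma 3, the mean context of a step $a$ after $u$ is $\sum_t\ell_t(M(u))\kappa(t)$, summed over the transitions with action $a$. This is linear in $\psi(u)$.

There are at most $n^2$ coordinates of the vectors $\kappa(t)$, and at most $n^2$ regressions per round. As in Lemma 6, except with probability $\eta$, all estimates fall in the cells of their true means. Names then correspond one-to-one to a subset of the transitions. By Lemma 5(a), each round leaves a step of an independent trace unnamed with probability at most $2nd/(\gamma m')\le\eta/H$.

The soundness argument above applies unchanged. So does the Hoeffding argument, with "fits" replaced by "produces". ∎

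*Proof of Theorem 3.* Fix a secret $z\in\{0,1\}^k$. A trace is generated by choosing a uniform $v\in\{0,1\}^k$ and performing the actions $(1,v_1),\dots,(k,v_k)$. These are followed by $k$ copies of *check*, then *yes* if $v=z$ or *no* otherwise, and finally *end*. There are no data dependencies.

In the first family, a control token visits the $k$ choices, and each choice stores its bit in one of two places. The check transitions consume the stored bits in order. The position of the control token records whether all bits so far agree with $z$. Omit transitions that can never fire.

This net is well behaved and deterministic. The only competing transitions are the two at each choice, and their actions have no duplicates. Unit weights are therefore $1$-separated.

In the second family, a single token records the agreement while the choices are made. This net is admissible, and unit weights give the same trace distribution.

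Now choose $z$ uniformly, and suppose the learner draws at most $N$ executions. Except with probability $N2^{-k}$, they can be coupled with a sample that always says *no* and is independent of $z$. Run the learner on the latter sample. Let $Y$ be the set of $v$ for which its output produces the *no* trace.

Being $1/4$-complete requires $|Y|\ge\frac34 2^k-1\ge2^{k-1}$. Soundness requires $z\notin Y$. Since $Y$ is independent of $z$, both hold with probability at most $1/2$. The success probability is thus at most $1/2+N2^{-k}$, which gives $N\ge2^{k-2}$. ∎

## 6 Related Work

The question, the dataflow model and the goal of a sound learner come from Yaman *et al.* [2009]. Their completeness claim is exact, for a suitable finite sample of a restricted sequential workflow. Ours is approximate, for a polynomial random sample, and permits parallelism.

The rediscovery theorems for the $\alpha$-algorithm [van der Aalst *et al.*, 2004] and the Inductive Miner [Leemans *et al.*, 2013] assume unique actions. Herbst and Karagiannis [2004] and Lu *et al.* [2016] handle duplicates in parallel workflows heuristically. Kourani *et al.* [2026] extend inductive discovery to partially ordered logs.

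The closest polynomial learning result for a comparable model is that of Muscholl and Walukiewicz [2022]. They learn sound deterministic negotiations, which are closely related to free-choice nets, using membership and equivalence queries. LIFT uses only positive examples. We know of no earlier polynomial guarantee in this setting that permits both unbounded parallelism and unbounded duplication.

Clark and Thollard [2004] learn probabilistic deterministic automata with distinguishable states, and Alkhammash *et al.* [2024] apply stochastic automaton inference to process discovery. Such methods represent each state explicitly, whereas our targets can have exponentially many states. Kearns *et al.* [1994] showed that learning probabilistic automata without a separation assumption is as hard as learning parity with noise.

Several ingredients of our proofs have earlier sources. Linear equations for visit ratios in free-choice nets go back to Campos *et al.* [1991]. Esparza *et al.* [2017] proved that expected costs in these workflow nets do not depend on the scheduler, which is the idea behind (2). Lemma 2 is van der Aalst's [2021] lucency theorem, and its case of a single enabled cluster is the blocking theorem of Gaujal *et al.* [2003].

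Regression that abstains when uncertain follows Strehl and Littman [2007]. Carmona and Cortadella [2010] construct places from linear constraints on count vectors. Our contribution is the linear identification of duplicates, the treatment of steps that have no competitor, and the learning guarantees that result.

## 7 Conclusions

We have shown that parallel branches and duplicate actions can be mined together in polynomial time. The result covers well-behaved deterministic free-choice nets without silent steps, when either their weights or their contexts are separated. The learned workflow is sound and $\varepsilon$-complete with high probability. With separated weights, interleaved traces suffice, and their distribution is learned as well.

The polynomial bounds are large, and we have not implemented LIFT. Its output can be larger than the target, need not be free-choice, and may deadlock with small probability. It remains open whether the same guarantees can be achieved with a well-behaved free-choice output. Silent choices and simultaneously enabled copies of an action also remain open, since a trace then no longer determines the marking.
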